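# Restless Bandits with Constrained Arms: Indexability for Every Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a restless bandit whose arms are information sources with a hidden two-state quality and a random availability that depends on the previous action. Mehta, Meshram, Kaza and Merchant showed that such an arm is indexable when the quality is positively correlated and the discount factor $\beta$ is below $1/3$. We remove both assumptions. We then allow any finite number of availability levels. Indexability holds for every $\beta$ if the correlation is nonnegative, and for every correlation if $\beta\le(\sqrt5-1)/2$. For each larger $\beta$ it fails for some negatively correlated arm with three levels. We also determine exactly when the original model has the usual threshold structure.

## I. Introduction

Consider an agent that can consult only a few of its information sources in each time slot. A source holds relevant or irrelevant information, this quality follows a Markov chain, and the agent learns it only by making contact. A source may also be unavailable, in which case it can still be consulted for a smaller reward. Contact may encourage or exhaust a source, so today's decision changes both what the agent knows and which sources are available tomorrow.

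This is a restless multi-armed bandit. Whittle's policy [1] pays each arm a subsidy for resting and ranks the arms by the subsidy at which resting becomes optimal. The ranking requires *indexability*: raising the subsidy must never turn a state where resting is optimal into one where it is not.

Earlier work is as follows. For arms that are always available, Liu and Zhao [2] and Le Ny, Dahleh and Feron [3] proved indexability for all discount factors. Dayanik, Powell and Yamazaki [4] treated availability constraints for rested arms with observed states, and [5] gave an index for rested arms with hidden states. The present model is due to Mehta, Meshram, Kaza and Merchant [6], whose Theorem 2 gives indexability for positive correlation and $\beta<1/3$. A later general result of Akbarzadeh and Mahajan [7, Proposition 2] covers arbitrary countable-state arms with $\beta<1/2$. Kaza et al. [8] study a different model, with noisy feedback and no play of unavailable arms, under bounds on the correlation.

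Our main result, Theorem 2, is that the arm is indexable under **any one** of the following conditions:

1. there are two availability levels, as in [6];
2. the quality is nonnegatively correlated;
3. $\beta\le(\sqrt5-1)/2$.

The availability probabilities are arbitrary in each case. Theorem 3 shows that the number of levels in 1) and the constant in 3) are best possible. Corollary 2 corrects the threshold theorem of [6], which our proofs do not use.

Differentiating the value function through the discounted resting time is an idea of [1], [2]. The quantity $M$ below is Niño-Mora's marginal work [9]. Thresholds of both orientations appear in the collapsing bandits of [10]. The new difficulty is that the waiting time between plays is random, so the closed forms of [2] are unavailable. We compare waiting-time distributions instead.

## II. Preliminaries and Model Description

Indexability concerns one arm at a time, so we describe a single arm. Its hidden state lies in $\{0,1\}$. Whatever the action, the next state is $1$ with probability $p$ from state $1$ and with probability $q$ from state $0$. Let $z$ be the belief that the state is $1$, and put
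$$\lambda=p-q\in[-1,1],\qquad \Gamma z=q+\lambda z .$$
For a belief $z$ we write $z_t=\Gamma^tz$, and likewise $x_t,p_t,q_t$. Let $z^*\in[0,1]$ be a fixed point of $\Gamma$. An interval $I\subseteq[0,1]$ is *invariant* if $\Gamma I\subseteq I$.

In each slot the agent sees an availability level $y$ in a finite set $\mathcal Y\subset\mathbb R$. It then plays ($a=1$) or rests ($a=0$). The next level $Y$ is drawn independently from a law $\nu_a$, with expectation $E_a$. A play reveals the hidden state and has expected reward
$$R(z,y)=\alpha(z)+y\,\phi(z), \tag{1}$$
where $\alpha,\phi$ are affine and $\phi\ge0$ on $[0,1]$. The discount factor is $\beta\in(0,1)$.

With two levels we may take $\mathcal Y=\{0,1\}$, and we write $\theta^a=\nu_a(1)$. Then (1) says only that availability does not lower the reward in either hidden state. The model of [6] is the case
$$R(z,1)=r_1z,\qquad R(z,0)=\eta_1z,\qquad r_1>\eta_1 .$$
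In its notation, $\pi=1-z$, $\mu_0=1-q$, $\mu_1=1-p$ and $\lambda=\mu_0-\mu_1$.

Exchanging the names of the hidden states replaces $z$ by $1-z$ and preserves both $\lambda$ and the class (1). We call this *reflection*.

## III. A Single-Armed Bandit Problem

Give a subsidy $w$ for resting. The optimal value is $V=\max\{Q_1,Q_0\}$, where
$$
\begin{aligned}
Q_1(z,y)&=R(z,y)+\beta\,[\,zE_1V(p,Y)+(1-z)E_1V(q,Y)\,],\\
Q_0(z)&=w+\beta E_0V(\Gamma z,Y).
\end{aligned}\tag{2}
$$
Define
$$D_y(z)=Q_1(z,y)-Q_0(z),\qquad J_y=\{z:D_y(z)>0\}.$$
We write $D_y(z;w)$ when the subsidy matters. A belief $x$ is a *tie* if $D_y(x)=0$ for some $y$.

We often use the fact that the fixed point of a contraction lies in every nonempty closed class of functions that the contraction preserves.

### A. Structural Results

**Lemma 1.**

1. Each $D_y$ is continuous and concave. The sets $J_y$ are relatively open intervals, increasing with $y$. Moreover $D_y=y\phi+d$, where for some affine $\ell$,
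$$d=\ell+\beta E_0\min\{0,Y\phi+d\}\circ\Gamma. \tag{3}$$
2. Let $f$ be bounded on an invariant interval and satisfy $f=\ell+\beta\,\omega(f\circ\Gamma)$ there, with $\ell$ affine and $\omega$ nondecreasing and $1$-Lipschitz. Then $f$ is monotone on that interval.

*Proof.* The Bellman operator preserves continuity and convexity in $z$. So $Q_0$ is convex, while $Q_1$ is affine. Substituting $V=Q_1-\min\{0,D_y\}$ in $Q_0$ gives (3).

For 2), reflect so that $\ell$ has slope $k\ge0$. If $\lambda\ge0$, the right side preserves nondecreasing functions. If $\lambda<0$, it preserves nondecreasing $k$-Lipschitz functions. ∎

**Definition 1.** A subset of $[0,1]$ is an *upper set* if it contains every belief above any of its points. *Lower sets* are defined symmetrically. The optimal policy has the *usual threshold form* if every $J_y$ is an upper set.

**Theorem 1.** Fix $w$. After a reflection if necessary, the following holds for all $y$ simultaneously.

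1. If $\lambda\ge0$, then $J_y$ is an upper set.
2. If $\lambda<0$, the interval $[u,v]$ is invariant and $u\in J_y$, then $[u,v]\subseteq J_y$.

*Proof.* If $\phi$ is constant, $d$ is monotone by Lemma 1 and both claims follow. Otherwise reflect so that $\phi$ is strictly increasing.

The function $\kappa(h)=\beta E_0(h-Y)^+$ is $\beta$-Lipschitz, so $h\mapsto-h+\lambda\kappa(h)$ maps onto $\mathbb R$. Matching slopes, we find constants $h,c$ with
$$\ell=c-h\phi+\kappa(h)\,\phi\circ\Gamma .$$
Put $e=d+h\phi$, $\rho=Y-h$ and $\rho^\pm=\max\{\pm\rho,0\}$. Then $D_y=(y-h)\phi+e$, and (3) becomes
$$e=c+\beta E_0\min\{\rho^-\phi,\ \rho^+\phi+e\}\circ\Gamma. \tag{4}$$

*Suppose $c>0$.* Consider the bounded functions $f\ge0$ for which $f(z_t)/\phi(z)$ is nonincreasing on $(0,1]$ for every $t\ge0$. This class contains $1$. It contains $\phi$ because $\phi(z_t)=\lambda^t\phi(z)+(1-\lambda^t)\phi(z^*)$. It is closed under minima, nonnegative combinations, composition with $\Gamma$ and uniform limits.

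By (4) it contains $e$, and $e\ge c$. Thus $D_y/\phi$ is nonincreasing on $(0,1]$. This extends to $0$ by continuity if $\phi(0)>0$, while $D_y(0)\ge c$ if $\phi(0)=0$. Hence all $J_y$ are lower sets, and a reflection proves both claims.

*Suppose $c\le0$.* The right side of (4) preserves nonpositive functions. So $e\le0$, the set $J_y$ is empty for $y\le h$, and
$$e=c+\beta E_0\min\{0,\rho^+\phi+e\}\circ\Gamma. \tag{5}$$
If $\lambda\ge0$, (5) shows that $e$ is nondecreasing, which proves 1).

Let $\lambda<0$, and suppose that $u\in J_y$ but $v\notin J_y$. Invariance gives $u\le\Gamma v<z^*<v$. Put $b=-e(v)/\phi(v)\ge y-h>0$ and $f=b\phi+e$. This function is concave, with $f(u)>0=f(v)$, so it is positive at $\Gamma v$ and at $z^*$.

Let $k=\beta E_0(b-\rho^+)^+$. In (5), write $\rho^+\phi+e=(\rho^+-b)\phi+f$. Evaluating at $v$ and at $z^*$ gives, respectively, the first and third inequalities in
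$$0=f(v)\ge b\phi(v)+c-k\phi(\Gamma v)\ge(b-k)\phi(z^*)+c\ge(1-\beta)f(z^*)>0 .$$
This contradiction shows $v\in J_y$, and 2) follows. ∎

Two levels give more structure. For $\mathcal Y=\{0,1\}$ put
$$U=\{z\notin J_0:\ z>u\text{ for some }u\in J_0\}.$$
Both $U$ and $J_0\cup U$ are upper sets.

**Lemma 2.** Let $\mathcal Y=\{0,1\}$, $\lambda<0$ and $J_1\ne\emptyset$. After a reflection if necessary:

1. $J_1$ is an upper set;
2. $\Gamma U$ does not meet the closure $\overline{J_1}$, and hence $U\subseteq(z^*,1]$;
3. every tie $x$ satisfies $x\in\overline{J_1}\setminus J_0$ and $U\subseteq[x,1]$.

*Proof.* 1) Among levels with $J_y\neq\emptyset$, choose one for which $Q_1(\cdot,y)$ has the largest absolute slope $K$. At a level with empty play set, $V=Q_0$. With this substitution, and with $Q_1$ held fixed, the equation for $Q_0$ preserves $K$-Lipschitz functions. So $D_y$ is monotone for the chosen level. The interval $J_1\supseteq J_y$ therefore contains an endpoint of $[0,1]$, which we take to be $1$.

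2) On an invariant interval inside $\overline{J_1}$, equation (3) reads
$$D_0=\ell+\beta(1-\theta^0)\min\{0,D_0\circ\Gamma\},$$
so $D_0$ is monotone there. If $J_1=[0,1]$, we can thus reflect so that $U=\emptyset$.

Otherwise $J_1=(\zeta,1]$ and $D_0(\zeta)\le0$. Suppose $z\in U$ and $\Gamma z\ge\zeta$. Then $\zeta\le z^*$, and $[\zeta,\max\{z,\Gamma\zeta\}]$ is invariant. But $D_0$ is nonpositive at $\zeta$ and $z$ and positive somewhere between them, contradicting monotonicity.

3) At a tie, $D_0(x)\le0\le D_1(x)$. Concavity gives $x\in\overline{J_1}\setminus J_0$. If a point of $U$ lay below $x$, then $x\in J_1$, and concavity would give $D_0(x)<0$. So $x$ would not be a tie. ∎

### B. Indexability and Whittle Index Computation

**Definition 2.** The arm is *indexable* if $\mathcal G(w)=\{(z,y):D_y(z;w)\le0\}$ increases with $w$. Its *Whittle index* is then $W(z,y)=\min\{w:(z,y)\in\mathcal G(w)\}$.

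The index is finite. Indeed, resting is always optimal for $w\ge\max R$. For $w\le\min R$, the function $V$ is bounded uniformly in $w$, so $D_y\to\infty$ uniformly as $w\to-\infty$.

Fix $w$ and consider the optimal policy that plays exactly when $z\in J_y$. Let $A(z)$ be the expected discounted number of plays if we play now and then follow this policy. Let $N(z)$ be the same quantity if we rest now. Neither depends on the current level. The function $A$ is affine, and $1\le A\le1/(1-\beta)$. Put
$$M=A-N,\qquad s(z)=\nu_0\{y:z\notin J_y\},\qquad \tilde s(z)=\nu_1\{y:z\notin J_y\}.$$

**Lemma 3.** Suppose either that $M\ge0$ on $[0,1]$ for every $w$, or that $M>0$ at every tie for every $w$. Then the right derivative of $D_y(z;w)$ in $w$ is $-M(z)$, and the arm is indexable.

*Proof.* The value $V$ is convex and Lipschitz in $w$, so it has a bounded right derivative $V'$. Differentiating (2) gives
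$$V'=\max_{a\text{ optimal}}\big\{1-a+\beta\,E[V'(\text{next state})\mid a]\big\}.$$
This equation has a unique bounded solution. The discounted resting time of our policy solves it, because at a tie the expression for $a=0$ exceeds that for $a=1$ by $M\ge0$. This identifies $V'$ and gives the derivative $-M$.

Under the first hypothesis, $D_y(z;\cdot)$ is nonincreasing. Under the second, suppose $D_y(z;w)\le0<D_y(z;w')$ with $w<w'$. At the last zero in $[w,w')$ the right derivative is nonnegative, a contradiction. ∎

We next express $M$ through waiting times. Conditioning on the next level gives, for $i\in\{0,1\}$,
$$N(z)=\beta[(1-s)A+sN](\Gamma z),\qquad A(i)=1+\beta[(1-\tilde s)A+\tilde sN](\Gamma i). \tag{6}$$
With $g=A-\beta A\circ\Gamma$, these identities become
$$M(z)=g(z)+\beta s(z_1)M(z_1),\qquad 1=g(i)+\beta\tilde s(\Gamma i)M(\Gamma i). \tag{7}$$
We also use $H(z)=g(z)+\beta M(z_1)$.

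Given a sequence $1=S_0\ge S_1\ge\dots\ge0$, let $\tau\in\{1,2,\dots,\infty\}$ satisfy $\Pr(\tau>t)=S_t$. Define
$$F_S(z)=\sum_{t\ge0}\beta^tS_t\,g(z_t)=A(z)-E[\beta^\tau A(z_\tau)]. \tag{8}$$
The second form follows by telescoping, with no contribution from $\tau=\infty$. Iterating (7) gives
$$M(z)=F_{S(z)}(z),\qquad F_{\tilde S(0)}(0)=F_{\tilde S(1)}(1)=1 .$$
Here $S_t(z)=\prod_{k=1}^ts(z_k)$, and $\tilde S_t(z)$ is the same product with $\tilde s$ in its first factor.

**Lemma 4.**

1. $F_S$ is affine, and its slope is a positive multiple of the slope of $A$.
2. If $A(z_t)\le A(z)$ for all $t$, then $F_S(z)\ge1-\beta$ for every $S$.
3. If $\{i,j\}=\{0,1\}$, $A(j)>A(i)$ and $S\ge S'$ termwise, then $F_S(j)>F_{S'}(i)$. In particular, $A(j)>A(i)$ rules out $\tilde S(j)\ge\tilde S(i)$.

*Proof.* The multiple in 1) is $1-E(\beta\lambda)^\tau$. In 2), $F_S(z)\ge(1-\beta)A(z)$. For 3), $g(z^*)>0$ gives
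$$F_S(j)\ge F_S(z^*)\ge F_{S'}(z^*)\ge F_{S'}(i),$$
and the first or last inequality is strict. ∎

The next three lemmas verify the hypothesis of Lemma 3.

**Lemma 5.** If $\lambda\ge0$, then $M\ge1-\beta$ on $[0,1]$.

*Proof.* For $\lambda=1$ use Lemma 4.2. Let $\lambda<1$ and orient the arm as in Theorem 1, so that $s$ and $\tilde s$ are nonincreasing. Then $\tilde S(0)\ge\tilde S(1)$, so $A$ and $g$ are nondecreasing by Lemma 4. Lemma 4.2 proves the claim on $[z^*,1]$. In particular $M(p)>0$, and (7) gives $g\le g(1)\le1$.

Let $x<z^*$. If $g(x)\ge1-\beta$, all terms in the series for $M(x)$ are nonnegative and the claim follows. Otherwise choose $k$ with $\Gamma^k0\le x<\Gamma^{k+1}0$.

If $g(u)<1-\beta$ and $g(u)+\beta\xi M(u_1)\ge1$ for some $\xi\in[0,1]$, then $M(u_1)>1$ and $H(u)\ge1$. By (7), this applies successively to $u=0,\Gamma0,\dots,\Gamma^k0$. Hence $H(z)\ge1$ for $z=\Gamma^k0$.

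Write $H(z)=F_T(z)$, where $T_0=T_1=1$ and $T_t=\prod_{j=2}^ts(z_j)$. Since $z_j\le x_j\le z_{j+1}$, we have $T_{t+1}\le S_t(x)\le T_t$. Using $g\le1$,
$$M(x)\ge\sum_{t\ge0}\beta^tS_t(x)g(z_t)\ge H(z)-\sum_{t\ge1}\beta^t(T_t-T_{t+1})\ge1-\beta. \qquad ∎$$

**Lemma 6.** If $\lambda<0$ and $\beta+\beta^2\le1$, then $M\ge0$ on $[0,1]$.

*Proof.* Orient the arm as in Theorem 1. Let $\bar A=\max A$ be attained at the endpoint $j$, and let $i=1-j$. By (8), $0\le N\le\beta\bar A$. Suppose $M(x)<0$. Then
$$1\le A(i)\le A(x)<\beta\bar A\le(1-\beta^2)\bar A. \tag{9}$$
From (6), $\bar A\le1+\beta\max\{A(\Gamma j),\beta\bar A\}$. Since $\bar A>1+\beta^2\bar A$, it follows that
$$A(\Gamma j)>\beta\bar A,\qquad \beta A(\Gamma j)\ge\bar A-1 .$$
The minimum of $A$ on $[p,q]$ is $A(\Gamma j)$, so $A>N$ on $[p,q]$.

If $\tilde s(\Gamma i)\le\tilde s(\Gamma j)$, then (6) gives
$$\bar A\le1+\beta(1-\tilde s(\Gamma j))A(\Gamma j)+\beta^2\bar A\le A(i)+\beta^2\bar A,$$
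contrary to (9). But $[p,q]$ is invariant, so Theorem 1 gives $\tilde s(q)\le\tilde s(p)$. Hence $i=1$ and $j=0$. Thus $A$ is decreasing, and $A(x)<A(q)$ gives $x>q$.

The interval $[x_1,x]$ is invariant and contains $p_1$. So $s(p_1)\le\xi:=s(x_1)$. By (6),
$$A(x)\ge A(1)\ge1+\beta N(p)\ge1+\beta^2(1-\xi)A(p_1)\ge1+\beta(1-\xi)(\bar A-1),$$
$$N(x)\le\beta(1-\xi)\bar A+\beta^2\xi\bar A .$$
Since $\beta^2\bar A\le\beta^2/(1-\beta)\le1$, subtraction gives $M(x)\ge1-\beta(1-\xi)-\xi\ge0$, a contradiction. ∎

**Lemma 7.** If $\lambda<0$ and $\mathcal Y=\{0,1\}$, then $M(x)>0$ at every tie $x$.

*Proof.* If $A$ is constant, use Lemma 4.2. Otherwise $J_1\ne\emptyset$, and we orient the arm as in Lemma 2. Suppose that $M(x)\le0$ at a tie $x$. Recall that $(x,1]\subseteq J_1$, $x\notin J_0$ and $U\subseteq[x,1]$.

Put $\theta=\theta^0$ and $\sigma=1-\theta$. The function $s$ equals $1$ outside $J_1$, $\sigma$ on $J_1\setminus J_0$, and $0$ on $J_0$. It is nonincreasing on $[0,1]\setminus U$. Define
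$$\hat g=g+\beta g\circ\Gamma,\qquad g_\sigma=g+\beta\sigma g\circ\Gamma,\qquad m=\sum_{t\ge0}(\beta\sigma)^tg\circ\Gamma^t .$$
Each has the form $F_S$, and
$$H(z)=\hat g(z)+\beta^2s(z_2)M(z_2).$$
By Lemma 4.2, the functions $g,\hat g,m,M$ are positive at $z^*$ and on the side of $z^*$ where $A$ is larger. So $x$ lies strictly on the other side.

Say that $z$ *avoids* $J_0$ if $z_t\notin J_0$ for all $t\ge1$. We need two facts.

*Fact 1. If $x$ avoids $J_0$, then $m(z)\le0$ and $g_\sigma(z)\le0$ whenever $A(z)\le A(x)$.*

Substituting $g=m-\beta\sigma m\circ\Gamma$ in (8) gives
$$F_S(z)=m(z)+\sum_{t\ge1}\beta^t(S_t-\sigma S_{t-1})\,m(z_t). \tag{10}$$
Along the orbit of $x$ we have $s(x_t)\ge\sigma$ and $m(x_t)\ge m(x)$. So $m(x)>0$ would imply $M(x)>0$. Hence $m(z)\le m(x)\le0$, and
$$g_\sigma(z)=m(z)-\beta^2\sigma^2m(z_2)\le(1-\beta^2\sigma^2)m(z)\le0 .$$

*Fact 2. On $U$ we have $M=H$. If $\Gamma^2U\subseteq J_0\cup U$, then*
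$$M(z)=\sum_{k\ge0}(\beta^2\sigma)^k(\mathbf 1_U\hat g)(z_{2k}),\qquad z\in U. \tag{11}$$
Indeed, $s(z_1)=1$ for $z\in U$ by Lemma 2.2. Now iterate the formula for $H$, noting that $z_{2k}$ is nonincreasing in $k$.

**Case A: $A$ is strictly increasing, so $x<z^*$.**

By Lemma 4.3, $\tilde S(1)\ge\tilde S(0)$ is impossible. Hence $q\notin J_0$. Also $p\notin J_1$. Otherwise Lemma 2.2 would give $U=\emptyset$, so that $[p,q]\subseteq J_1\setminus J_0$ and $\tilde S(1)=\tilde S(0)$. Since $M>0$ on $[z^*,1]$, (7) now gives
$$\hat g(1)\le H(1)=M(1)=1\le H(0). \tag{12}$$

*A1: $x_1\in J_0$.* Then $q\in U$. For $z\in U$ we have $z_1<x$, so $z_2>x_1$ and (11) applies. The function $\mathbf 1_U\hat g$ is nondecreasing, so $M(q)\le M(1)=1$. By (7),
$$M(x)=g(x)\ge g(0)=1-\beta\tilde s(q)M(q)\ge1-\beta,$$
a contradiction.

*A2: $x_1\notin J_0$.* Since $x_2\ge x$ lies in $\overline{J_1}$, also $x_1\notin U$. So $[0,x_1]$ misses $J_0$. Thus Fact 1 applies, and $s=\sigma$ on $(x,x_1]$. For $z\le x$, one of the following holds.

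- $z_1\in J_0$. Then $M(z)=g(z)\le g_\sigma(z)\le0$.
- $z_1\notin J_0$ and $z_2>x$. Then $s(z_t)=\sigma$ for all $t\ge1$, so $M(z)=m(z)\le0$.
- $z_1\notin J_0$ and $z_2\le x$. Then $M(z)\le g_\sigma(z)+\beta^2M(z_2)^+\le\beta^2M(z_2)^+$.

Taking suprema shows that $M\le0$ on $[0,x]$.

By (12), $H(0)>\hat g(0)$. Hence $M(q_1)>0$, so $q_1>x$ and $M(q)=m(q)$. Put $\Delta=m(1)-m(0)>0$. Then $m(q)-m(p)\le\Delta$, and $m(p_1)\le\Delta$ because $m(0)\le0$. Therefore
$$\hat g(1)-H(0)=\Delta-\beta\theta\,(m(q)-m(p))-\beta^2\sigma\,m(p_1)\ge\Delta(1-\beta\theta-\beta^2\sigma)>0,$$
contrary to (12).

**Case B: $A$ is strictly decreasing, so $x>z^*$.**

Now $M>0$ on $[0,z^*]$. Thus $M\le H$ on $[z^*,1]$, and (7) gives $H(1)\ge1$.

*B1: $z^*\notin J_1$.* Then $s=1$ on $[0,z^*]$. For $z\ge z^*$,
$$M(z)=H(z)=\sum_{k\ge0}\beta^{2k}S_{2k}(z)\,\hat g(z_{2k}).$$
The numbers $b_k=\hat g(x_{2k})$ are nondecreasing, so $M(x)\le0$ forces $b_0\le0$. Let $z\ge x$. If $z_2\ge x$, then $M(z)\le\beta^2M(z_2)^+$.

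If $z_2<x$, then $s(z_{2k})\le s(x_{2k})$ for $k\ge1$. So $S_{2k}(z)=\xi_kS_{2k}(x)$ for a nonincreasing sequence $\xi_k\ge0$, and
$$M(z)\le\sum_{k\ge0}\xi_k\beta^{2k}S_{2k}(x)\,b_k\le0 .$$
The last inequality is clear if no $b_k$ is positive. If $b_n$ is the first positive one, the sum is at most $\xi_nM(x)$.

Taking suprema gives $M\le0$ on $[x,1]$, contrary to $H(1)\ge1$.

*B2: $x_2\in J_0\cup U$.* Then $U=[x,1]$ and (11) applies. A point $x_{2k}$ lies in $U$ only if it equals $x$, so $M(x)\le0$ gives $\hat g(x)\le0$. Hence $\hat g\le0$ on $U$ and $H(1)=M(1)\le0$, a contradiction.

*B3: $z^*\in J_1$ and $x_2\notin J_0\cup U$.* Here $[0,x_2]$ misses $J_0$, so Fact 1 applies. Put $G=g(0)=\max g>0$. Then $\theta m\le\theta G/(1-\beta\sigma)\le G$ everywhere, and
$$\hat g(z)=g_\sigma(z)+\beta\theta g(z_1)\le\beta\theta G\qquad(z\ge x).$$
We first show that
$$H(z)\le\beta G\qquad(z\ge x). \tag{13}$$

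Let $\Phi_n=F_S$, where the successive factors of $S_t$ equal $1$ at times $1,3,\dots,2n-1$ and $\sigma$ at all other times. We allow $n=\infty$. The function $\Phi_n$ is decreasing, and (10) gives
$$\Phi_n(z)=m(z)+\theta\sum_{k<n}\beta^{2k+1}\sigma^k\,m(z_{2k+1}).$$
Thus $\Phi_n\le\Phi_{n+1}\le\Phi_n+\beta G$ on $[z^*,1]$. Let $n$ count the odd $t$ with $x_t\notin J_1$. The odd iterates of $x$ are nondecreasing, so $\Phi_n(x)=M(x)\le0$. For $z\ge x$, one of the following holds.

- $z_2\in J_0$. Then $H(z)=\hat g(z)\le\beta G$.
- $z_2\ge x$. Then $H(z)\le\beta\theta G+\beta^2\sigma H(z_2)^+$.
- $z_2<x$ and $z_2\notin J_0$. Then $z$ avoids $J_0$. So $H(z)=\Phi_{n'}(z)$, where $n'-1$ counts the odd $t\ge3$ with $z_t\notin J_1$. Since $z_{t+2}\ge x_t$ for odd $t$, we have $n'\le n+1$. Hence $H(z)\le\Phi_n(x)+\beta G\le\beta G$.

Taking suprema and using $\theta\le1-\beta^2\sigma$ proves (13).

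Since $H(1)\ge1$, (13) gives $G>1$. The identity $1=G+\beta\tilde s(q)M(q)$ then yields
$$M(q)<0,\qquad q\notin J_0,\qquad H(0)=G+\beta M(q)\le1\le H(1). \tag{14}$$

Suppose that $q$ avoids $J_0$. We compare the products $S_t(p)$ and $S_t(q)$. Since $q_{2k-1}\le p_{2k}\le z^*$, we have $s(p_{2k})\le s(q_{2k-1})$. The remaining factors are at most $\sigma$ in $S_t(p)$ and at least $\sigma$ in $S_t(q)$. Hence $S(q)\ge S(p)$. Prefixing both sequences by $1$ and applying Lemma 4.3 gives $H(0)>H(1)$, contrary to (14).

Otherwise the orbit of $q$ first enters $J_0$ at an even time $2l\ge2$, because $J_0\subseteq(z^*,1]$. For $k<l$, both $q_{2k}$ and $\Gamma^{2k}1\ge q_{2k}$ lie in $U$. Also $\Gamma^{2l}1\in J_0\cup U$. Iterating $M=H$ on $U$ and using (13),
$$M(q)=\sum_{k<l}(\beta^2\sigma)^k\hat g(q_{2k}),\qquad H(1)\le\sum_{k<l}(\beta^2\sigma)^k\hat g(\Gamma^{2k}1)+\beta G .$$
Since $\hat g$ is decreasing and $M(q)<0<G$,
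$$H(1)\le M(q)+\beta G<\beta M(q)+G=H(0).$$
This again contradicts (14), and all cases are exhausted. ∎

We can now state the main result.

**Theorem 2.** Let $p,q\in[0,1]$, let $\nu_0,\nu_1$ be arbitrary, and let the rewards have the form (1). The arm is indexable if at least one of the following holds:

1. $|\mathcal Y|\le2$;
2. $\lambda\ge0$;
3. $\beta\le(\sqrt5-1)/2$.

In particular, the arm of [6] is indexable for all $\mu_0,\mu_1,\theta^0,\theta^1\in[0,1]$ and all $\beta\in(0,1)$.

*Proof.* The conclusions of Lemmas 5–7 are unaffected by reflection and hold for every $w$. Apply Lemma 3, with Lemma 5 if $\lambda\ge0$ and with Lemma 6 or 7 if $\lambda<0$. A single level is covered by adding a second level of probability zero. ∎

The index can be computed by the iteration proposed in [6].

**Corollary 1.** Under any condition of Theorem 2, let $0<\gamma\le1-\beta$ and
$$w_{n+1}=w_n+\gamma D_y(z;w_n).$$
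If $w_0\le W(z,y)$, then $w_n$ increases to $W(z,y)$. If $\lambda\ge0$, then for every $w_0$,
$$|w_n-W(z,y)|\le(1-\gamma(1-\beta))^n\,|w_0-W(z,y)| .$$

*Proof.* The right derivatives of $Q_0$ and $Q_1$ in $w$ lie in $[0,1/(1-\beta)]$. So the update map is continuous and nondecreasing. It fixes $W(z,y)$ and strictly raises every smaller $w$, which proves the first claim. For $\lambda\ge0$, its slope is at most $1-\gamma(1-\beta)$ by Lemmas 3 and 5. ∎

Theorem 1 of [6] asserts the usual threshold form whenever $\mu_0>\mu_1$. An additional condition is needed.

**Corollary 2.** In the model of [6] with $\mu_0>\mu_1$, the optimal policy has the usual threshold form for every $w\in\mathbb R$ if and only if
$$\eta_1\ \ge\ \beta(\mu_0-\mu_1)(\theta^0-\theta^1)(r_1-\eta_1). \tag{15}$$

*Proof.* Put $k_0=\eta_1$, $k_1=r_1$, $\chi=\beta\lambda(\theta^0-\theta^1)$ and $\delta(t)=(r_1-t)^+-(\eta_1-t)^+$. The function $t-\chi\delta(t)$ is an increasing bijection of $\mathbb R$. Let $h$ be its zero. Then (15) is equivalent to $h\le\eta_1$.

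Take $w^\circ=\beta q(\theta^1-\theta^0)\delta(h)$, and let $C$ be the affine solution of
$$C(z)=w^\circ+\beta\big[C(\Gamma z)+(\Gamma z)\,E_0(k_Y-h)^+\big].$$
Substituting $V(z,y)=C(z)+(k_y-h)^+z$ in (2) gives $Q_0=C$ and $Q_1-Q_0=(k_y-h)z$. So this $V$ solves the Bellman equation, and
$$D_y(z;w^\circ)=(k_y-h)z .$$
By Lemmas 3 and 5, $D_y$ is strictly decreasing in $w$.

Let $h\le\eta_1$. For $w<w^\circ$, both play sets equal $[0,1]$. For $w\ge w^\circ$, neither contains $0$. By Theorem 1 each is an upper or a lower set, so each is an upper set.

Let $h>\eta_1$. For $w$ slightly below $w^\circ$ we have $D_0(0;w)>0>D_0(1;w)$, so the usual form fails. ∎

## IV. Counterexamples and Numerical Instances

We first illustrate Corollary 2. Take
$$\beta=\tfrac14,\quad p=\tfrac34,\quad q=\tfrac14,\quad \theta^0=1,\quad\theta^1=0,\quad r_1=1,\quad\eta_1=0 .$$
Then $h=1/9$ and $w^\circ=-1/18$. Just below this subsidy, an unavailable source is played when it is surely irrelevant and rested when it is surely relevant. The arm is nevertheless indexable.

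We next show that Theorem 2 is sharp.

**Theorem 3.** For every $\beta\in\big((\sqrt5-1)/2,\,1\big)$ there is a non-indexable arm with three nonnegative levels, rewards $R(z,y)=yz$, transition probabilities $0<p<q<1$, and laws $\nu_0,\nu_1$ of full support. Indexability fails at the belief $p$, which follows an observation of state $1$.

*Proof.* Choose $q\in(0,1)$ with $\beta+\beta^2q>1$. Begin with $p=0$ and two levels, with level $0$ certain after a play and level $1$ certain after a rest. The set $O=\{\Gamma^t0:t\ge0\}$ is closed under all belief transitions. Its points other than $q$ are at most $q_2<q$.

Let $w=q-\varepsilon$ and $v=\varepsilon/(1-\beta^2q)$, where $\varepsilon\ge0$ and $\varepsilon+v<q-q_2$. We claim that on $O\times\{0,1\}$ the function $u=V-w/(1-\beta)$ is given by
$$u(q,1)=v,\qquad u(0,0)=u(0,1)=\beta v,\qquad u=0\text{ elsewhere}.$$
With this $u$, playing at $(z,y)$ has net value $yz-w+\beta^2zv$. This equals $v$ at $(q,1)$ and is negative elsewhere. Resting has net value $\beta u(\Gamma z,1)$, which equals $\beta v$ at $z=0$ and zero elsewhere. So the Bellman equation holds.

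It follows that $d(0;q-\varepsilon)=-q+\varepsilon-\beta v$. Fix an admissible $\varepsilon>0$. Our choice of $q$ gives $\beta v>\varepsilon$, so
$$d(0;q-\varepsilon)<d(0;q)=-q .$$

The value function is jointly continuous in the belief and the transition and availability probabilities, being a uniform limit of value iterates. Hence, for the arm with a small $p>0$,
$$d(p;q-\varepsilon)<d(p;q)<-p .$$
Choose $y^\dagger>1$ with $-y^\dagger p$ strictly between the first two numbers. Adding $y^\dagger$ as a level of probability zero leaves $d$ unchanged, and
$$D_{y^\dagger}(p;q-\varepsilon)<0<D_{y^\dagger}(p;q).$$
These strict inequalities contradict indexability. They persist when $\nu_0$ and $\nu_1$ are perturbed slightly to have full support. ∎

For an explicit instance without the perturbations, take $\beta=0.8$, $p=0$, $q=0.5$ and $\varepsilon=0.034$, so that $v=0.05$. Consider the initial state $z=0.002$, $y^\dagger=251$. At $w=0.5$ no later play is profitable, and $D_{y^\dagger}=0.002$. At $w=0.466$, comparison with resting once and then playing gives
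$$D_{y^\dagger}\le0.036064-0.8\times0.048968<-0.003 .$$
So raising the subsidy turns resting into playing.

## V. Concluding Remarks

The constrained arm of [6] has a Whittle index for all values of its parameters, including those for which the usual threshold structure fails. With more availability levels, failure of indexability requires negative correlation, at least three levels and $\beta>(\sqrt5-1)/2$, and it does occur under these conditions.

The proofs use two features of the model: a play reveals the hidden state, and the law of the next level depends only on the action. They do not cover noisy observations, or availability that also depends on its previous value or on the hidden state.
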